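# Grid resolution limits for the sensing step of block orthogonal matching pursuit on a uniform linear array

Claude

*Autonomous unpublished manuscript*

A sensing dictionary allows block orthogonal matching pursuit (BOMP) to be used for direction finding under mutual coupling. We ask how far apart two sources must be before some sensing dictionary makes the first selection land exactly on one of them, whatever their amplitudes. We assume one noise-free snapshot, $M$ sensors, $p$ coupling coefficients and no blind angles. The sources lie on a uniform grid of $N=FM$ spatial frequencies covering the whole circle. For fixed $p$ and $M^{11}\le N\le e^{o(M)}$, the answer is $(1+o(1))\pi^{-1}\ln F$ beamwidths if each sensing block has one column, and half of that if the blocks may be wide. The lower bounds hold for every sensing dictionary. If sidelobes must stay below half of the peak power, width gives no first-order gain. In that case, for $p\le M/4$, $F\to\infty$ and $\ln F=o(M)$, unknown weak coupling costs the same, to first order, as removing $2(p-1)$ sensors.

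**Key words:** Sensing dictionary, block orthogonal matching pursuit, direction of arrival, mutual coupling, resolution limit.

## INTRODUCTION

Greedy algorithms reconstruct a sparse vector by repeatedly selecting the atom that best matches a residual. They are exact when the dictionary is sufficiently incoherent (Tropp, 2004), and the same holds for blocks of atoms (Eldar et al., 2010). Schnass and Vandergheynst (2008) proposed making the selection with a second dictionary, called the sensing dictionary.

Huang et al. (2011) carried this idea over to BOMP and used it to locate two sources with a mutually coupled array. Their coherence condition does not explain that experiment, because any three blocks of the coupling dictionary are linearly dependent. What can make the example work is the separation of the sources. This raises the question of how much separation the best sensing dictionary needs.

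For $\ell_1$ minimization without coupling, a constant number of beamwidths suffices on every grid (Candès and Fernandez-Granda, 2014). These authors note that earlier guarantees required a separation growing as a power of the refinement factor $F$. Duval and Peyré (2015) showed that the support found by the Lasso is generally unstable on fine grids.

For greedy algorithms, Fannjiang and Liao (2012) locate sources to within a coherence band, and Han et al. (2022) analyse a preconditioning taper and a refinement step. Elvira et al. (2021) obtain exact selection for continuous dictionaries with completely monotone kernels, which are not band-limited. We know of no earlier lower bound on the separation that covers all sensing dictionaries.

In this paper we determine the finest grid on which the sensing step can be exact for two sources. For fixed $p$ and sufficiently fine grids, we find it up to a constant factor. The answer depends on the width of the sensing blocks, even when there is no coupling and the atoms are single vectors: wide blocks essentially square the number of grid points.

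Our constructions borrow the Chebyshev taper of Dolph (1946) and the use of outer sensors as auxiliaries (Ye and Liu, 2008). A wide block computes a multitaper score (Thomson, 1982), but here its purpose is to control the cross term between the sources.

## ARRAY MODEL AND THE SENSING STEP

Let $\mathbf a(t)=(e^{\mathrm imt})_{m=0}^{M-1}$ be the steering vector at spatial frequency $t$. Distances are measured modulo $2\pi$, and one beamwidth is $2\pi/M$. The grid is $t_k=k\delta$ with $\delta=2\pi/N$. We write $z_k=e^{\mathrm it_k}$ and $\mathbf a_k=\mathbf a(t_k)$.

Let $\mathbf Z_0=\mathbf I$, and let $\mathbf Z_r$ have ones on the two diagonals at distance $r$ from the main one. The observation is

$$\mathbf y=\mathbf Q\sum_{k\in S}s_k\mathbf a_k,\qquad \mathbf Q=\sum_{r=0}^{p-1}c_r\mathbf Z_r,\qquad s_k\ne0. \tag{1}$$

The dictionary blocks are $\mathbf\Phi[k]=[\mathbf Z_0\mathbf a_k,\dots,\mathbf Z_{p-1}\mathbf a_k]$.

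Put $n=M-2p+1$. On the $n+1$ *central* sensors $p-1\le m\le M-p$, the vector $\mathbf Q\mathbf a(t)$ equals $\hat c(t)\mathbf a(t)$, where $\hat c(t)=c_0+2\sum_{r\ge1}c_r\cos rt$. A coupling is *admissible* if $\hat c$ has no zero on the grid. It is *weak* if it belongs to the ball

$$\mathcal C=\Big\{\mathbf c:\ |c_0-1|+2\sum_{r\ge1}|c_r|\le\tfrac12\Big\}.$$

A sensing dictionary of width $w$ consists of arbitrary blocks $\mathbf\Psi[k]\in\mathbb C^{M\times w}$, with scores

$$q_k(\mathbf y)=\|\mathbf\Psi^H[k]\mathbf y\|_2^2 .$$

The modified BOMP selects a maximizer of the score of the residual. The new residual is the component of $\mathbf y$ orthogonal to all selected blocks of $\mathbf\Phi$. Huang et al. (2011) take $w=p$, and narrower blocks can be padded with zeros.

Fix a separation $\Delta$, and call two indices *separated* if $|t_j-t_k|\ge\Delta$. For a given coupling we use two definitions.

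- $\mathbf\Psi$ is *$K$-exact* if every maximizer of $q_k(\mathbf y)$ lies in $S$, whenever $S$ in (1) consists of between $1$ and $K$ pairwise separated indices.
- $\mathbf\Psi$ has *contrast* $\gamma\in(0,1]$ if $q_j(\mathbf Q\mathbf a_k)\le(1-\gamma)q_k(\mathbf Q\mathbf a_k)$ for all separated $j,k$.

The letter $C$ denotes large absolute constants, and $\lesssim$ hides such a constant. All lemmas and theorems assume

$$4p\le M,\qquad C_0/M\le\Delta\le1/C_0,$$

where the absolute constant $C_0$ is chosen last. We set

$$\tau=n\Delta,\qquad \Lambda=\frac{1+\sin(\Delta/2)}{\cos(\Delta/2)} .$$

Then $\Delta/2\le\ln\Lambda\le\Delta$, and $\ln\Lambda\sim\Delta/2$ as $\Delta\to0$. Changing $\Delta$ by $O(1/M)$ changes $\Lambda^M$ by a bounded factor. The Chebyshev polynomials satisfy $\Lambda^d/2\le T_d(\sec(\Delta/2))\le\Lambda^d$.

We use two classical inequalities (Borwein and Erdélyi, 1995). Bernstein's is $\|P'\|_\infty\le d\|P\|_\infty$ for trigonometric polynomials of degree $d$. Chebyshev's is $|R(x)|\le T_d(x)\max_{[-1,1]}|R|$ for $x\ge1$ and algebraic polynomials of degree at most $d$.

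## NECESSARY CONDITIONS FOR EXACT SENSING

### Arbitrary sensing dictionaries

A sensing dictionary may weight the directions very unevenly. The first lemma, an averaged Bernstein–Walsh inequality, lets such weights cancel in pairs. Let $I_k$ be the closed arc from $z_k$ to $z_{k+1}$.

**Lemma 1:** For each $k$, let $f_k$ be a polynomial of degree at most $d\le2M$ that has a zero on $I_k$ and satisfies $\max_{I_k}|f_k|\ge1$. Let $X_k$ be sets of $O(M^4)$ indices. Suppose that

$$\min_{I_j}|f_k|\cdot\min_{I_k}|f_j|\lesssim1 \tag{2}$$

whenever $|t_j-t_k|\ge\Delta+\delta$, $j\notin X_k$ and $k\notin X_j$. Then $N\lesssim\max(M^{10},\Lambda^d/\Delta)$.

**Proof:** Assume $N\ge CM^{10}$. Divide $f_k$ by the linear factor of a zero on $I_k$. The quotient $g_k$ satisfies $|g_k(\omega_k)|\ge1/\delta$ at some $\omega_k\in I_k$.

Let $\Delta_1=\Delta+2\delta$, with corresponding value $\Lambda_1$, and let $b=\cot(\Delta_1/2)$. Define a random $u\in[\Delta_1,2\pi-\Delta_1]$ by $\cot(u/2)=x=b\cos\varphi$, with $\varphi$ uniform on $[0,\pi]$.

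The arcsine law satisfies $\mathbb E\ln|x-\xi|\ge\ln(b/2)$ for all complex $\xi$, and $\mathbb E\ln|x-\mathrm i|=\ln\frac{1+\sqrt{1+b^2}}2$ (Ransford, 1995). Since $e^{\mathrm iu}=(x+\mathrm i)/(x-\mathrm i)$, it follows that

$$\mathbb E\ln|e^{\mathrm iu}-\zeta|\ge\ln|1-\zeta|-\ln\Lambda_1\qquad(\zeta\in\mathbb C). \tag{3}$$

Also $|dx/du|\lesssim b/\Delta$, so a set of length $\ell$ has probability $O(\sqrt{\ell/\Delta})$. Consequently $\ln|e^{\mathrm iu}-\zeta|$ has standard deviation $O(\Delta^{-1/4})$. For $|\zeta|\le2$ this follows by integrating the tail, and for $|\zeta|>2$ the oscillation is at most $\ln3$.

Choose $k$ uniformly and independently of $u$, and let $t_j$ be the grid point nearest to $t_k+u$. Then $(j,-u)$ has the same law as $(k,u)$. Put

$$Y=\ln|g_k(\omega_ke^{\mathrm iu})|,\qquad Y'=\ln|g_j(\omega_je^{-\mathrm iu})|,\qquad \mu_k=\mathbb E[Y\mid k].$$

Factoring $g_k$ and using (3) gives $\mu_k\ge\ln(1/\delta)-d\ln\Lambda_1$. The variable $V=Y+Y'-\mu_k-\mu_j$ has mean zero and $L^2$ norm $O(M^{5/4})$.

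Call an outcome good if $j\notin X_k$, if $\omega_ke^{\mathrm iu}$ is at distance at least $4M\delta$ from the zeros of $g_k$, and if the same conditions hold with $(j,-u)$ in place of $(k,u)$. The bad outcomes have probability $O(\sqrt{M^4\delta/\Delta})\le M^{-5/2}$. By the Cauchy–Schwarz inequality they contribute $O(1)$ to $\mathbb EV$. Hence some good outcome has $V\ge-C$.

For this outcome, every point of $I_j$ is within $2\delta$ of $\omega_ke^{\mathrm iu}$. Therefore

$$e^Y\lesssim\min_{I_j}|g_k|\lesssim\Delta^{-1}\min_{I_j}|f_k|,$$

and similarly for $Y'$. By (2), $\delta^{-2}\Lambda_1^{-2d}\lesssim\Delta^{-2}$, which proves the lemma. ∎

**Lemma 2:** Let $(P_r)$ be a finite family of polynomials of degree less than $M$, and let $0<\epsilon<1$. For all but $O(M^4/\epsilon)$ indices $k$,

$$\max_r|P_r(z_{k+1})-P_r(z_k)|\le\epsilon\max_r|P_r(z_k)|.$$

**Proof:** From the family, choose a basis of its span with largest determinant in modulus. By Cramer's rule, every $P_r$ has coefficients of modulus at most one in this basis. The basis polynomials have at most $M^2$ zeros in total. Discard the indices $k$ for which $z_k$ is within $2M^2\delta/\epsilon$ of one of these zeros. At any other index, each basis polynomial changes by a relative amount at most $(1+\epsilon/2M^2)^M-1\le\epsilon/M$. Summing over the basis gives the claim. ∎

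**Theorem 1:** Let $\mathbf\Psi$ be 2-exact for $\mathbf Q=\mathbf I$. Then

$$N\lesssim\max(M^{10},\ \Lambda^{2M}/\Delta). \tag{4}$$

If $\mathbf\Psi$ has width one, then

$$N\lesssim\max(M^{10},\ \Lambda^{M}/\Delta). \tag{5}$$

**Proof:** We may assume $N\ge M^{10}$.

*Any width.* Put $\rho_{jk}=q_k(\mathbf a_k)-q_j(\mathbf a_k)$, which is positive for $j\ne k$. For separated $j,k$, consider

$$\mathbf y_\pm=\mathbf a_k/\sqrt{\rho_{jk}}\pm\omega\,\mathbf a_j/\sqrt{\rho_{kj}},$$

where $|\omega|=1$ is chosen so that the cross term of $q_k-q_j$ vanishes. Then $q_k(\mathbf y_\pm)=q_j(\mathbf y_\pm)$, so $q_l(\mathbf y_\pm)<q_k(\mathbf y_\pm)$ for every other $l$. Adding these two inequalities gives

$$(q_l-q_k)(\mathbf a_j)<\rho_{lk}\,\rho_{kj}/\rho_{jk}. \tag{6}$$

The real trigonometric polynomial $h_k(t)=(q_{k+1}-q_k)(\mathbf a(t))$ changes sign on $I_k$. Let $\epsilon_k$ be the larger of its moduli at the two endpoints.

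Suppose that $|t_j-t_k|\ge\Delta+\delta$, that $h_k$ has no zero on $I_j$, and that $h_j$ has no zero on $I_k$. Set $k^*=k$ if $h_k>0$ on $I_j$, and $k^*=k+1$ otherwise. Define $j^*$ symmetrically. By (6),

$$|h_k(t_{j^*})|\le\epsilon_k\frac{\rho_{k^*j^*}}{\rho_{j^*k^*}},\qquad |h_j(t_{k^*})|\le\epsilon_j\frac{\rho_{j^*k^*}}{\rho_{k^*j^*}}.$$

Thus the polynomials $f_k(e^{\mathrm it})=e^{\mathrm i(M-1)t}h_k(t)/\epsilon_k$ satisfy (2), which is trivial if one of the excluded zeros exists. Lemma 1 gives (4).

*Width one.* Write $\psi_r$ for the functional $\mathbf\Psi^H[r]$, and put $G_{rk}=\psi_r(\mathbf a_k)$ and $H_{rk}=G_{rk}/G_{kk}$. Then $|H_{rk}|<1$ for $r\ne k$.

Fix $j$ and let $R_{rk}=G_{rk}-G_{rj}G_{jk}/G_{jj}$. This is the value of $\psi_r$ on $\mathbf a_k-(G_{jk}/G_{jj})\mathbf a_j$, a signal with zero score at $j$. Hence $\max_r|R_{rk}|=|R_{kk}|>0$ when $j,k$ are separated.

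Both $G_{rk}$ and $R_{rk}$ are polynomials in $z_k$. Apply Lemma 2 to both families with a small absolute $\epsilon$, and let $X_j$ contain the exceptional indices.

Take $k\notin X_j$ with $|t_j-t_k|\ge\Delta+\delta$, and put $l=k+1$. Rotate $\psi_l$ so that $H_{lk}\ge0$, and let $D=1-H_{lk}H_{kl}\ne0$. Then $1-H_{lk}\le|D|$ and $|1-H_{kl}|\le2|D|$.

Since $R_{kk}$ and $R_{ll}$ are non-zero, we can write

$$\psi_l=\alpha\psi_k+\alpha'\psi_j\ \text{ on }\operatorname{span}(\mathbf a_k,\mathbf a_j),\qquad \psi_k=\beta\psi_l+\beta'\psi_j\ \text{ on }\operatorname{span}(\mathbf a_l,\mathbf a_j).$$

Exactness, applied to signals with two equal scores and aligned phases, gives $|\alpha|+|\alpha'|\le1$ and $|\beta|+|\beta'|\le1$. Taking real parts in $H_{lk}=\alpha+\alpha'H_{jk}$ and $H_{kl}=\beta+\beta'H_{jl}$ yields

$$|\alpha|-\operatorname{Re}\alpha\le|D|,\qquad |\alpha'|-\operatorname{Re}(\alpha'H_{jk})\le|D|,\qquad |\beta'|-\operatorname{Re}(\beta'H_{jl})\le2|D|. \tag{7}$$

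By the choice of $k$, the ratio $G_{ll}/G_{kk}$ equals $H_{lk}+O(\epsilon)$ and has modulus $1+O(\epsilon)$. So this ratio, $H_{lk}$ and $H_{kl}$ are all $1+O(\epsilon)$. It follows that $D=O(\epsilon)$ and $H_{jl}=H_{jk}+O(\epsilon)$.

Likewise $R_{lk}=\alpha R_{kk}$, so $R_{ll}/R_{kk}$ equals $\alpha+O(\epsilon)$ and has modulus $1+O(\epsilon)$. By (7), $\alpha=1+O(\sqrt\epsilon)$. Hence $\lambda=R_{kk}/G_{kk}$ and $\lambda'=R_{ll}/G_{ll}$ satisfy $\lambda'=\lambda(1+O(\sqrt\epsilon))$. Also $|\lambda|\le2$.

Let $\phi=\psi_l-H_{lk}\psi_k$ and $\phi'=\psi_k-H_{kl}\psi_l$. Direct substitution gives

$$\phi(\mathbf a_j)=\alpha'\lambda G_{jj},\qquad \phi'(\mathbf a_j)=\beta'\lambda'G_{jj},\qquad H_{kl}\phi+\phi'=D\psi_k .$$

With $\Sigma=|\alpha'|+|\beta'|$, these identities imply

$$|\lambda||\alpha'+\beta'|\le|D|+O(\sqrt\epsilon)|\lambda|\Sigma.$$

On the other hand, (7) implies $\Sigma\le3|D|+|\alpha'+\beta'|+O(\epsilon)\Sigma$. Together they give $|\lambda|\Sigma\le8|D|$.

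Now put $f_k(e^{\mathrm it})=\phi(\mathbf a(t))/(DG_{ll})$. This polynomial depends neither on $j$ nor on the rotation. It vanishes at $z_k$, equals one at $z_{k+1}$, and satisfies $|f_k(z_j)|\le9|G_{jj}/G_{kk}|$. Exchanging $j$ and $k$ proves (2), and Lemma 1 gives (5). ∎

### Sensing dictionaries with a given contrast

A contrast assumption removes the term $M^{10}$ and exposes the cost of coupling. Below, $k$ and $l$ are adjacent indices, and an index is *far* if it is separated from both.

**Lemma 3:** Let $N\ge C\Lambda^n/\Delta$. Let a linear functional $f$ satisfy $|f(\mathbf Z_r\mathbf a_j)|\le\beta$ for all $0\le r<p$ and all far $j$. Then, for every weak coupling,

$$|f(\mathbf Q\mathbf a_l)-f(\mathbf Q\mathbf a_k)|\lesssim\frac{\delta\Lambda^n}{\Delta}\Big(|f(\mathbf Q\mathbf a_k)|+(1+p\Delta)^2\beta\Big).$$

**Proof:** Since $\Lambda^n\ge e^{\tau/2}$, both $M\delta$ and $n^2\Delta\delta$ are small. Write $z=e^{\mathrm it}$ and $\beta_1=(1+p\Delta)^2\beta$.

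*The outer sensors.* Let $\ell=\lfloor1/(60\Delta)\rfloor$. Suppose that $P_1,P_2$ are trigonometric polynomials of degree at most $2\ell$, and that $|z^MP_1+P_2|\le\beta$ at the far points. We claim that $\Sigma=\|P_1\|_\infty+\|P_2\|_\infty\le10\beta$.

Within $3\Delta$ of any $t$ there are two far points at which the values of $z^M$ differ by at least one. By Bernstein's inequality, $|z^MP_1(t)+P_2(t)|\le\beta+\Sigma/10$ for both of these values. Solving for $P_1(t)$ and $P_2(t)$ gives $\Sigma\le5(\beta+\Sigma/10)$, as claimed.

Let $f_m$ be the coefficients of $f$, and put

$$A_r=\sum_{m\ge M-r}f_mz^{m+r-M},\qquad B_r=\sum_{m<r}f_mz^{m-r}.$$

For $1\le r<p$,

$$z^MA_r+B_r=2\cos(rt)f(\mathbf a(t))-f(\mathbf Z_r\mathbf a(t)), \tag{8}$$

which is $O(\beta)$ at the far points. The claim therefore bounds $A_r$ and $B_r$ by $O(\beta)$ for $r\le2\ell$.

The combination $A_{r+\ell}-2\cos(\ell t)A_r+A_{r-\ell}$ has degree at most $\ell$, as does the corresponding combination of the $B_r$. So the claim bounds these by $O(\beta)$ too. Solving the recurrence, with $|\sin hx|\le h|\sin x|$ for positive integers $h$, gives $\|A_r\|_\infty+\|B_r\|_\infty\lesssim\beta_1$ for all $r<p$.

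By (8), we conclude that

$$f(\mathbf Q\mathbf a(t))=\hat c(t)z^{p-1}P(z)+E(t), \tag{9}$$

where $\deg P\le n$, and $E$ has degree at most $2M$ with $\|E\|_\infty\lesssim\beta_1$. Since $|\hat c|\ge1/2$, we have $|P|\lesssim\beta_1$ at the far points and $|P(z_k)|\lesssim|f(\mathbf Q\mathbf a_k)|+\beta_1$.

*The central sensors.* We show that a polynomial $P_0$ of degree at most $n$, bounded by one at the far points, satisfies $|P_0(z_l)|\lesssim\Lambda^n$.

Let $\Delta_2\in[\Delta+\delta,\Delta+2\delta]$ be a multiple of $\delta$. The even part of $e^{-\mathrm int/2}P_0(z_le^{\mathrm it})$ is $R(\cos(t/2))$ with $\deg R\le n$. It is bounded by one at the grid points of $[\Delta_2,2\pi-\Delta_2]$.

Substitute $\cos(t/2)=\cos(\Delta_2/2)\cos\varphi$. The gaps between the resulting values of $\varphi$ are largest at the two ends, where they are $O(\sqrt{\Delta\delta})\le1/n$. Bernstein's inequality in $\varphi$ bounds $R$ by two on the whole interval. Chebyshev's inequality then gives $|R(1)|\lesssim\Lambda^n$.

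Applying this to $(P(z)-P(z_k))/(z-z_k)$ gives

$$|P(z_l)-P(z_k)|\lesssim\frac{\delta\Lambda^n}{\Delta}\big(|P(z_k)|+\beta_1\big).$$

Between $t_k$ and $t_l$, the functions $\hat c(t)z^{p-1}$ and $E$ in (9) change by $O(M\delta)$ and $O(M\delta\beta_1)$. Since $M\lesssim\Lambda^n/\Delta$, the lemma follows. ∎

**Theorem 2:** Suppose that $\mathbf\Psi$, of any width, is 2-exact and has contrast $\gamma$ for every weak coupling. Then

$$N\lesssim\frac{(1+p\Delta)^2}{\gamma}\,\frac{\Lambda^n}{\Delta}.$$

**Proof:** Assume $N\ge C\Lambda^n/\Delta$, and let $\|\mathbf y\|=\max_r\sqrt{q_r(\mathbf y)}$. Write $\mathbf b_j=\mathbf Q\mathbf a_j$. Scale $\mathbf\Psi$ so that the maximum of $\|\mathbf b_j\|$ over $j$ and $\mathcal C$ is one, attained at $(k,\mathbf c^*)$. Put $l=k+1$.

On the ball $\mathcal C'=\mathbf c^*+(\mathcal C-\mathbf c^*)/8\subset\mathcal C$ we have $\|\mathbf b_k\|\ge3/4$. Since $M\delta$ is small, Bernstein's inequality gives $\|\mathbf b_l\|\ge1/2$ there.

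Let $h(\cdot,\cdot)$ be the Hermitian form of $q_l-q_k$, linear in its second argument, and write $h(\mathbf y)=h(\mathbf y,\mathbf y)$. Then $h(\mathbf b_k)<0<h(\mathbf b_l)$. Let $\rho$ be the maximum of $h(\mathbf b_l)-h(\mathbf b_k)$ on $\mathcal C'$, attained at $\mathbf c'$.

Take a coupling in $\mathcal C'$, a far index $j$, and $|\zeta|=\gamma/8$. By the contrast assumption, $k$ scores at least as high as $j$ on $\mathbf b_k+\zeta\mathbf b_j$. Exactness therefore gives $h(\mathbf b_k+\zeta\mathbf b_j)\le0$. Similarly $h(\mathbf b_l+\zeta\mathbf b_j)\ge0$. Choosing the worst phase in each inequality and subtracting, we obtain

$$|h(\mathbf b_k,\mathbf b_j)|+|h(\mathbf b_l,\mathbf b_j)|\le4\rho/\gamma .$$

Both terms are diagonal values of sesquilinear forms in the coupling vector, bounded on a ball of radius $1/16$. The parallelogram and polarization identities bound these forms by $O(\rho/\gamma)$ on the unit ball.

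Now fix the coupling $\mathbf c'$. The functionals $h(\mathbf b_k,\cdot)$ and $h(\mathbf b_l,\cdot)$ satisfy the hypothesis of Lemma 3 with $\beta\lesssim\rho/\gamma$. Hence

$$|h(\mathbf b_k,\mathbf b_l)-h(\mathbf b_k)|+|h(\mathbf b_l,\mathbf b_k)-h(\mathbf b_l)|\lesssim\frac{\delta\Lambda^n}{\Delta}\,\frac{(1+p\Delta)^2\rho}{\gamma}.$$

The two cross terms have the same real part, so the left side is at least $\rho>0$. ∎

## CONSTRUCTION OF SENSING DICTIONARIES

### Blocks with one column

An interfering source shifts a peak through the slope of its sidelobe. We therefore apply Dolph's taper to the derivative of the beam pattern. Let

$$B_L(t)=\left(\frac{\sin(Lt/2)}{L\sin(t/2)}\right)^4 .$$

For $L\ge2$ this kernel has degree $2L-2$. On $|t|\le\pi$ it satisfies $B_L(t)\le(\pi/Lt)^4$ and $1-B_L(t)\gtrsim\min(1,L^2t^2)$.

**Lemma 4:** Let $\nu\in\{n,2n\}$ and $\sigma^2=\Delta/\nu$. There is a real even trigonometric polynomial $\kappa$ of degree at most $\nu/2-1$, with $\kappa(0)=1$, such that for $|t|\le\pi$:

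(a) $1-|\kappa(t)|\gtrsim\min(1,t^2/\sigma^2)$.

(b) $|\kappa(t)|\lesssim e^{-t^2/(C\sigma^2)}$ if $|t|\le\Delta$, and $|\kappa(t)|\lesssim e^{-\tau/C}(\Delta/t)^2$ if $|t|\ge\Delta/2$.

(c) $|\kappa'(t)|\lesssim\nu\Lambda^{-\nu}(\Delta/|t|)^3$ if $|t|\ge\Delta-1/\nu$.

**Proof:** Let $L=\lceil\pi/\Delta\rceil$ and $\Delta'=\Delta-1/\nu$. Let $d$ be the largest even integer not exceeding $\nu-4L$. Define

$$W(t)=B_L(t)\frac{T_d(\cos(t/2)\sec(\Delta'/2))}{T_d(\sec(\Delta'/2))},\qquad \kappa(t)=\frac1Z\int_t^\pi W(u)\sin u\,du,$$

with $Z$ chosen so that $\kappa(0)=1$. The degree is as stated. The denominator of $W$ is of order $\Lambda^\nu$, so $|W(t)|\lesssim\Lambda^{-\nu}(\Delta/t)^4$ for $|t|\ge\Delta'$.

On $[0,\Delta')$ write $\cos(t/2)\sec(\Delta'/2)=\cosh\eta(t)$. Then

$$-\eta'(t)=\frac{\sin(t/2)}{2\sqrt{\sin^2(\Delta'/2)-\sin^2(t/2)}} .$$

This is $\gtrsim t/\Delta$ throughout, and $\lesssim t/\Delta$ for $t\le\Delta'/2$. Hence $0\le W(t)\le2e^{-t^2/(C\sigma^2)}$ on $[0,\Delta']$, and $W\gtrsim1$ on $[0,\sigma]$.

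The interval $[0,\Delta']$ thus contributes an amount of order $\sigma^2$ to $Z$. The rest contributes $O(\nu\Delta\Lambda^{-\nu}\sigma^2)$, which is negligible. So $Z\asymp\sigma^2$, which gives (c), and integration gives (b).

Finally, $\kappa$ decreases on $[0,\Delta']$ and drops by $\gtrsim t^2/\sigma^2$ on $[0,t]$ for $t\le\sigma$. It has modulus at most $1/2$ on $[\Delta',\pi]$. This gives (a). ∎

**Theorem 3:** If $N\le\Lambda^n/(C\Delta)$, there is a sensing dictionary of width one that, for every admissible coupling, has contrast $1/2$ and is $K$-exact for all $K$. If the coupling is weak and $pK+\Delta^{-1}\ln K\le n/C$, the modified BOMP selects the $K$ separated sources in $K$ steps.

**Proof:** Take $\kappa$ with $\nu=n$, and place its coefficients, steered to $t_k$, on the central sensors. The score at $t$ is then $|f(t)|^2$, where

$$f(t)=\sum_{j\in S}x_j\kappa(t-t_j),\qquad |x_j|=|s_j\hat c(t_j)|.$$

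The contrast follows from (b).

Let $X=\max|x_j|$. By (b), $|f(t_j)-x_j|\le X/10$ on $S$, so $\Sigma=\max_{j\in S}|f(t_j)|\ge0.9X$. Write any other grid point as $t=t_k+v$, with $t_k$ the nearest source. Then $f(t)=\kappa(v)f(t_k)+R$, where

$$R=\sum_{j\ne k}x_j\big[\kappa(t-t_j)-\kappa(v)\kappa(t_k-t_j)\big].$$

We claim that $|R|\le X(1-|\kappa(v)|)/2$. If $|v|\ge1/n$, then $|R|\lesssim Xe^{-\tau/C}$, whereas $1-|\kappa(v)|\gtrsim1/\tau$. If $\delta\le|v|<1/n$, then $\kappa(v)\ge0$, and (b) and (c) give

$$|R|\le CX|v|n\Lambda^{-n}+X(1-\kappa(v))/10.$$

By (a), $1-\kappa(v)\gtrsim|v|\delta n/\Delta$, so the claim follows from the bound on $N$. Thus $|f(t)|<\Sigma$, which is exactness.

Now suppose that a non-empty set $E\subsetneq S$ has been selected. Its blocks span the vectors $\mathbf a_e$, $e\in E$, together with a space supported on the outer sensors. If $\mathbf\Pi$ projects onto the orthogonal complement of that space, the residual has the form

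$$\mathbf r=\mathbf\Pi\Big(\sum_{j\in S\setminus E}s_j\mathbf Q\mathbf a_j+\sum_{e\in E}u_e\mathbf a_e\Big).$$

The projection leaves the central sensors unchanged, so the next selection lies in $S$.

Let $U=\max|u_e|$ and $X'=\max_{S\setminus E}|s_j\hat c(t_j)|$. In the equations $\mathbf a_e^H\mathbf r=0$, bound the central part by Dirichlet sums and the outer part by the Cauchy–Schwarz inequality. This gives

$$(n+1)U\lesssim(\Delta^{-1}\ln K+pK)(X'+U).$$

Hence $U\le X'/2$. So $|f|\le0.6X'$ on $E$, while $\Sigma\ge0.9X'$, and a new source is selected. ∎

### Wide blocks

With one source, a score is a trigonometric polynomial of twice the degree of a beam pattern. The obstacle to using this extra degree is the cross term between two sources. We add a large quadratic form that is invisible to a single source and whose cross term takes its extreme values exactly at the two sources.

**Theorem 4:** Let $J$ be an integer with $4\pi/\Delta\le J\le\sqrt{n/\Delta}/C$. If

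$$N\le J^2\Lambda^{2n}/(Cn),$$

there is a sensing dictionary of width $4J+4$ that is 2-exact for every admissible coupling. The largest choice of $J$ allows $N$ of order $\Lambda^{2n}/\Delta$.

**Proof:** Let $n_1$ be the largest odd integer not exceeding $n$. Label $n_1+1$ consecutive central sensors by the half-integers $|\mu|\le n_1/2$. On these sensors, $y_\mu=xe^{\mathrm i\mu t}+x'e^{\mathrm i\mu t'}$.

A Hermitian matrix $\mathbf\Gamma$ defines the kernel $g(\xi,\xi')=\sum\Gamma_{\mu\mu'}e^{-\mathrm i\mu\xi+\mathrm i\mu'\xi'}$. Evaluating its quadratic form on $(y_\mu e^{-\mathrm i\mu s})_\mu$ gives a score at direction $s$. For real $g$ this score is

$$q(s)=|x|^2g(t-s,t-s)+|x'|^2g(t'-s,t'-s)+2\operatorname{Re}(\bar xx')\,g(t-s,t'-s). \tag{10}$$

*The kernel.* Take $\kappa$ with $\nu=2n$. By the Fejér–Riesz theorem, the non-negative polynomial $1+\kappa$ equals $|P|^2$ for some $P$ with frequencies $\mu$. Put $g_0(\xi,\xi')=\operatorname{Re}(\overline{P(\xi)}P(\xi'))$. Its matrix is positive semidefinite of rank at most two.

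With $u=(\xi'-\xi)/2$, put

$$g_1(\xi,\xi')=\sin u\,\Big[\big(\sin^2u-\sin^2\tfrac\xi2\big)^2B_J(\xi)-\big(\sin^2u-\sin^2\tfrac{\xi'}2\big)^2B_J(\xi')\Big].$$

This kernel is real and symmetric, vanishes on the diagonal, and involves only the $4J+2$ labels $|\mu|\le2J+\frac12$.

We use $g=g_0+Ag_1$ with $A$ large. Adding a multiple of the identity on those $4J+2$ labels changes all scores by the same amount. It also makes the matrix positive semidefinite of rank at most $4J+4$. Factoring this matrix gives the sensing blocks.

*Reduction to two inequalities.* Since $g(\xi,\xi)=1+\kappa(\xi)$, exactness for one source follows from (a). For two sources, let

$$G(s)=g(t-s,t'-s),\qquad \theta(s)=\frac{G(s)-G(t)}{G(t')-G(t)},\qquad \kappa_0=\kappa(t-t').$$

By (b), $|\kappa_0|\le1/10$. The cross terms of (10) cancel in $(1-\theta)q(t)+\theta q(t')-q(s)$. So $q(s)<\max(q(t),q(t'))$ for all amplitudes, provided that $0<\theta<1$ and

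$$\kappa(s-t')-\kappa_0<(1-\kappa_0)\,\theta<1-\kappa(s-t). \tag{11}$$

There are finitely many grid triples $(s,t,t')$, and these inequalities are strict. It therefore suffices to verify them in the limit $A\to\infty$. With $u=(t'-t)/2$, this limit is

$$\theta(s)=\tfrac12\big[1-E(s-t)+E(s-t')\big],\qquad E(v)=\Big(1-\frac{\sin^2(v/2)}{\sin^2u}\Big)^2B_J(v).$$

By symmetry, assume that $v=s-t$ satisfies $\delta\le|v|\le|s-t'|$.

Since $J|\sin u|\ge4$, we have $0\le E\le\max(B_J,1/16)$. Since $|s-t'|\ge\Delta/2$, we have $E(s-t')\le1/16$. Moreover, $\theta$ has degree at most $2J$, takes values in $[0,1]$ and vanishes at $t$. With Bernstein's inequality, these facts give

$$\min(1,J^2v^2)\lesssim\theta\le\min(17/32,\ 2J^2v^2).$$

*The right inequality in (11).* By (b), there is an absolute $R$ such that $|\kappa(v)|\le1/4$ for $|v|\ge R\sigma$. In that range, $1.1\cdot17/32<3/4$ suffices. For $|v|<R\sigma$, (a) gives $1-\kappa(v)\gtrsim v^2/\sigma^2$. This exceeds $2.2J^2v^2$ because $J\sigma\le1/C$.

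*The left inequality in (11).* If $|v|\ge1/(2n)$, the left side is $O(e^{-\tau/C})$, whereas $\theta\gtrsim J^2/n^2\gtrsim\tau^{-2}$. If $|v|<1/(2n)$, the left side is $O(|v|n\Lambda^{-2n})$ by (c), whereas $\theta\gtrsim J^2|v|\delta$. The bound on $N$ completes the proof. ∎

## RESULTING LIMITS

For fixed $p$, the powers $\Lambda^n$ and $\Lambda^M$ are comparable. Theorems 1, 3 and 4 then give the first result.

**Corollary 1:** Fix $p$. Under the standing assumptions, suppose that $\Lambda^M\ge M^{10}$. The largest $N$ for which some sensing dictionary is 2-exact for all admissible couplings is, up to factors depending only on $p$,

$$\Lambda^{M}/\Delta\quad\text{for width one},\qquad\qquad \Lambda^{2M}/\Delta\quad\text{for unrestricted width}.$$

If $M\to\infty$ with $N\ge M^{11}$ and $\ln N=o(M)$, the least separations are respectively

$$\frac{1+o(1)}{\pi}\ln F\qquad\text{and}\qquad\frac{1+o(1)}{2\pi}\ln F$$

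beamwidths.

The second statement follows from the first because $\ln\Lambda\sim\Delta/2$ and exactness persists when $\Delta$ increases. Theorems 2 and 3 give the next result in the same way.

**Corollary 2:** Let $p\le M/4$, $F\to\infty$ and $\ln F=o(M)$. Require 2-exactness and contrast $1/2$ for all weak couplings. For every width, the least separation is

$$\Delta=(1+o(1))\frac{2\ln F}{M-2p+1}.$$

Thus, under these requirements, ignoring the outer sensors is asymptotically optimal.

For comparison, the ordinary choice $\mathbf\Psi=\mathbf\Phi$ with $p=1$ is 2-exact only if $N\lesssim M^2\Delta$. To see this, take two equal sources, in phase at the array centre, whose distance lies within $\delta$ of a zero of the Dirichlet kernel in $[\Delta,2\Delta]$. The normalized response has slope $\gtrsim1/\Delta-CM^2\delta$ at each source and curvature $O(M^2)$. A neighbouring grid point then wins unless $\delta\gtrsim1/(M^2\Delta)$. The ordinary sensing step therefore needs a separation at least linear in $F$.

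## Conclusions

In the range of Corollary 1, the best sensing dictionary needs a separation logarithmic in the grid refinement. No sensing dictionary matches the constant separation of $\ell_1$ minimization there. For two sources, wide blocks halve the separation required by every one-column design.

This gain has a price. By Theorem 2, at the finest grid of Theorem 4 the contrast for weak couplings is $O((1+p\Delta)^2\Lambda^{-n})$, so we make no claim about noise. Theorem 4 also concerns only the first selection. Once $t_k$ is known, the filter $y_{m+1}-z_ky_m$ on the central sensors isolates the second source, but we do not claim that the orthogonal update of BOMP finds it.

For three or more sources and wide blocks, our bounds leave the constant between $1/(2\pi)$ and $1/\pi$. The necessary conditions assume a grid on the whole circle, and the absolute constants have not been optimized for small arrays.

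## REFERENCES

Borwein P, Erdélyi T (1995). Polynomials and Polynomial Inequalities. Springer.

Candès EJ, Fernandez-Granda C (2014). Towards a mathematical theory of super-resolution. Commun. Pure Appl. Math., 67(6): 906-956.

Dolph CL (1946). A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. Proc. IRE, 34(6): 335-348.

Duval V, Peyré G (2015). Sparse spikes deconvolution on thin grids. arXiv:1503.08577.

Eldar YC, Kuppinger P, Bölcskei H (2010). Block-sparse signals: Uncertainty relations and efficient recovery. IEEE Trans. Signal Process., 58(6): 3042-3054.

Elvira C, Gribonval R, Soussen C, Herzet C (2021). When does OMP achieve exact recovery with continuous dictionaries? Appl. Comput. Harmon. Anal., 51: 374-413.

Fannjiang A, Liao W (2012). Coherence pattern-guided compressive sensing with unresolved grids. SIAM J. Imaging Sci., 5(1): 179-202.

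Han Y, Huang Z, Wang Y, Zhang R (2022). Performance analysis of OMP in super-resolution. arXiv:2208.09111.

Huang A, Gui G, Wan Q, Mehbodniya A (2011). A block orthogonal matching pursuit algorithm based on sensing dictionary. Int. J. Phys. Sci., 6(5): 992-999.

Ransford T (1995). Potential Theory in the Complex Plane. Cambridge University Press.

Schnass K, Vandergheynst P (2008). Dictionary preconditioning for greedy algorithms. IEEE Trans. Signal Process., 56(5): 1994-2002.

Thomson DJ (1982). Spectrum estimation and harmonic analysis. Proc. IEEE, 70(9): 1055-1096.

Tropp JA (2004). Greed is good: Algorithmic results for sparse approximation. IEEE Trans. Inf. Theory, 50(10): 2231-2242.

Ye Z, Liu C (2008). On the resiliency of MUSIC direction finding against antenna sensor coupling. IEEE Trans. Antennas Propag., 56(2): 371-380.
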